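# The Best Belief Propagation Threshold of Degree-Correlated Bernoulli Generator Matrix Codes at Large Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Meng and Ma improved the belief propagation (BP) decoding of systematic Bernoulli generator matrix (BGM) codes by keeping the node degrees and correlating the degrees at the two ends of an edge. We determine the limit of this method as the mean check degree $d$ grows. The rate is fixed, the degrees are Poisson, no bits are shortened, the graph is random given its joint degree distribution, and performance is measured by density evolution. Over all joint degree distributions, the largest uncoded error probability that BP tolerates on binary-input output-symmetric (BIOS) channels is
$$\exp\big(-(1+o(1))\log^{**}d\big),$$
where $\log^{**}$ is the iterated log-star function. Above this threshold, BP removes only a vanishing fraction of the channel errors, whatever the correlation. Below it, one channel-independent construction makes the bit-error rate (BER) exponentially small in $d$. It follows that, on every noisy BIOS channel and at every positive rate, the BER is bounded away from zero uniformly over all mean degrees and all correlations. The best threshold can be reached by changing a vanishing fraction of the edges of any given ensemble. The results also hold for Bernoulli parity-check codes.

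**Index Terms.** Assortativity, belief propagation, Bernoulli generator matrix codes, degree correlation, density evolution, iterated logarithm.

## I. Introduction

A systematic BGM code has a generator matrix $[\mathbf I\ \mathbf G]$, where the entries of the $k\times m$ matrix $\mathbf G$ are independent Bernoulli variables. Wang, Meng and Ma [1] proved that these codes, and the related Bernoulli parity-check (BPC) codes, achieve capacity under maximum likelihood decoding at any fixed density in $(0,1/2]$. Under BP decoding, the choice of density involves a conflict. A larger mean degree lowers the error floor, but it also makes the initial check messages nearly useless. To improve BP without changing the degrees, the authors of [1] rewire the graph to a prescribed assortativity coefficient, a quantity introduced by Newman [2]. For a code of rate $1/2$, they report a gain of about $0.5$ dB at coefficient $-0.5$. This raises the question of how much any degree correlation can accomplish. In particular, can it make BP arbitrarily reliable on a fixed channel?

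The closest other work is that of Yu et al. [3], who derived density evolution for degree-correlated low-density parity-check codes on the erasure channel. They found numerically that negative correlation can raise the threshold. Their general upper bound on the threshold is the Shannon limit. With more design freedom, BP is known to achieve capacity. Spatial coupling does so [4], and threshold saturation extends to generator matrix codes [5]. Uncoupled ensembles with specially chosen degree distributions also do so, by a recent theorem of Mergen that is described and refined by Kudekar and Urbanke [6]. The lower bounds of [6] on the necessary irregularity assume that the end degrees of an edge are independent. They do not apply here, because a correlated ensemble can use the degree of a node as a position in a coupled chain.

We optimize over all joint degree distributions with the Poisson marginals of a sparse BGM code. All results concern unshortened codes of fixed rate under density evolution.

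1. **Converse:** If $d$ is large and the uncoded error probability is at least $e^{-(1-\delta)\log^{**}d}$, then BP gives essentially no gain for any joint degree distribution. Degree correlation alone therefore achieves no positive rate with vanishing BER on a noisy channel.
2. **Matching construction:** If $d$ is large and the uncoded error probability is at most $e^{-(1+\delta)\log^{**}d}$, then an explicit joint degree distribution gives a BER exponentially small in $d$. Without correlation, BP already fails at error probability $3\ln d/d$.
3. **Role of the correlation coefficient:** The construction prescribes only a vanishing fraction of the edges. The best threshold is thus compatible with every limiting value of the degree correlation coefficient.

The construction borrows the idea of a seeded decoding wave from spatial coupling [4], [5], where non-uniform coupling weights have also been used [7]. Layers of geometrically varying size go back to the cascades of [8], [9]. Functions such as $\log^*$ have appeared in coding theory in the size of encoding circuits [10], which is a different problem. The new ingredient here is a sharp count of the distinct check degrees that a decoding wave consumes.

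Section II defines the ensembles, and Section III states the results. Section IV proves the converse, Section V gives the construction, and Section VI concludes.

We write $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to a value at most $1$. Likewise, $\log^{**}x$ is the number of applications of $\log^*$ needed to do so. Both functions are non-decreasing and unbounded. Asymptotic notation refers to $d\to\infty$, uniformly in the channels and the joint degree distribution. Inequalities in the proofs of the theorems are asserted for sufficiently large $d$.

## II. Degree-Correlated BGM Ensembles

### A. Problem Statement

Fix $\alpha>0$. Let $m=\lfloor\alpha k\rfloor$, and let $\mathbf G$ have density $d/k$. Rows of $\mathbf G$ are variable nodes and columns are check nodes. As $k\to\infty$, the numbers of variable nodes of degree $i$ and of check nodes of degree $j$, divided by $k$, tend to the *masses*
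$$p_i=e^{-\alpha d}\frac{(\alpha d)^i}{i!},\qquad q_j=\alpha e^{-d}\frac{d^j}{j!}.$$
We write $p(V)$ and $q(C)$ for the masses of sets of degrees. Edges and stubs (half-edges) are also counted in units of $k$.

**Definition 1:** A *wiring* is a non-negative array $M=(M_{ij})_{i,j\ge1}$ such that
$$\sum_jM_{ij}=ip_i,\qquad\sum_iM_{ij}=jq_j .$$

Thus $M/(\alpha d)$ is the joint degree distribution of an edge. The ensemble of $M$ is the configuration model of [3, Section II-B]. The node degrees are kept, and $(M_{ij}+o(1))k$ randomly chosen stubs at variable degree $i$ are matched at random to stubs at check degree $j$. The original BGM ensemble corresponds to the *neutral* wiring $M_{ij}=ip_i\,jq_j/(\alpha d)$.

Let $r(M)$ be the correlation coefficient of $(i,j)$ under $M/(\alpha d)$. For $k=m$, this is the assortativity coefficient used in [1].

As in [1], the message bits pass through a BIOS channel $W$ and the parity-check bits through a BIOS channel $W'$. The choice $W'=W$ gives a BGM code of rate $1/(1+\alpha)$. A noiseless $W'$ with $\alpha<1$ gives a BPC code of design rate $1-\alpha$.

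### B. Density Evolution

A BIOS channel is a mixture of binary symmetric channels (BSCs) in which the receiver knows the component. It is described by the law of the reliability $T\in[0,1]$, the crossover probability being $(1-T)/2$. We use the error probability, the mean squared error and the Bhattacharyya parameter,
$$P_e=\tfrac12\mathbf E[1-T],\qquad D=\mathbf E[1-T^2],\qquad Z=\mathbf E\sqrt{1-T^2}.$$
They are linear under mixtures and satisfy
$$2P_e\le D\le4P_e,\qquad D\le Z\le\sqrt D. \tag{1}$$

Let $\circledast$ and $\boxplus$ denote the variable and check operations on channels. A bounded-depth neighborhood in the ensemble converges in distribution to a multi-type tree. The usual argument [11, Ch. 4] then gives the recursion $\mathsf v_i^{(0)}=W$ and
$$\mathsf c_j^{(t)}=W'\boxplus\Big(\sum_i\frac{M_{ij}}{jq_j}\mathsf v_i^{(t)}\Big)^{\boxplus(j-1)},\qquad
\bar{\mathsf c}_i^{(t)}=\sum_j\frac{M_{ij}}{ip_i}\mathsf c_j^{(t)},\qquad
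\mathsf v_i^{(t+1)}=W\circledast\big(\bar{\mathsf c}_i^{(t)}\big)^{\circledast(i-1)}.$$
These channels improve with $t$ in the order of degradation. We define
$$\mathrm{BER}=\lim_{t\to\infty}\sum_{i\ge0}p_i\,P_e\Big(W\circledast\big(\bar{\mathsf c}_i^{(t)}\big)^{\circledast i}\Big).$$
This is the BER of BP when first the length and then the number of iterations tend to infinity. The term $i=0$ gives the error floor
$$\mathrm{BER}\ge e^{-\alpha d}P_e(W). \tag{2}$$

## III. Main Results

### A. The Best Threshold

**Theorem 1:** Fix $\alpha>0$ and $0<\delta<1$. For all sufficiently large $d$, every wiring $M$, every BIOS channel $W'$, and every BIOS channel $W$ with
$$P_e(W)\ge e^{-(1-\delta)\log^{**}d},$$
we have
$$\mathrm{BER}\ge\big(1-e^{-d^{1/3}}\big)P_e(W).$$

**Theorem 2:** Fix $\alpha>0$ and $0<\delta<1$. For all sufficiently large $d$ and every wiring $M^0$, there is a wiring $M$ with the following two properties.

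1. It is close to $M^0$: $\ \frac1{2\alpha d}\sum_{i,j}|M_{ij}-M^0_{ij}|\le e^{-\log^{**}d}$.
2. For all BIOS channels with $P_e(W),P_e(W')\le e^{-(1+\delta)\log^{**}d}$,
$$\mathrm{BER}\le e^{-(1-\delta)\alpha d}.$$

By (2), the constant $\alpha$ in the last exponent cannot be increased.

**Remark:** The threshold has the following informal explanation. A check of degree about $d$ is useless until almost all its neighbors are almost known. Decoding must therefore start among exponentially rare degrees, and the decoded mass grows by a factor of at most about $1/P_e$ per step. Each step needs about $\log^*d$ stages, each of which exponentiates the inverse error probability of the bits being decoded. A check degree can serve in several steps, and the best schedule consumes about $\log^{**}d$ new check degrees per step. Near mass $e^{-d}$, consecutive masses in the upper Poisson tail differ by a factor $e$. Hence only about $\ln(1/P_e)$ new check degrees become available per step.

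### B. Consequences

Fix $\alpha$, and let either $W'=W$ or $W'$ be noiseless. Let $\mathrm{BER}^*(W)$ be the infimum of the BER over all $d>0$ and all wirings.

**Corollary 1:** If $P_e(W)>0$, then $\mathrm{BER}^*(W)>0$. Moreover,
$$\frac{\log^{**}\big(1/\mathrm{BER}^*(W)\big)}{\ln\big(1/P_e(W)\big)}\longrightarrow1\qquad\text{as }P_e(W)\to0 .$$

**Corollary 2:** For every $r\in[-1,1]$ and $0<\delta<1$, there are wirings that have property 2 of Theorem 2 and satisfy $r(M)\to r$ as $d\to\infty$.

## IV. Proof of the Converse

### A. Loads and Gains

Put $\epsilon=D(W)$ and $\epsilon'=D(W')$, and let
$$x_i^{(t)}=D(\mathsf v_i^{(t)}),\qquad s_j^{(t)}=1-D(\mathsf c_j^{(t)}).$$
The sequence $x_i^{(t)}$ is non-increasing and starts at $\epsilon$. Define the *load* of check degree $j$ and the *gain* of variable degree $i$ by
$$\lambda_j^{(t)}=\sum_i\frac{M_{ij}}{q_j}x_i^{(t)},\qquad g_i^{(t)}=\sum_j\frac{M_{ij}}{p_i}s_j^{(t)}.$$
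We omit the superscript $(t)$ when it is clear.

**Lemma 1:** The following bounds hold.

(a) $s_j\le e^{1-\lambda_j}$ and $1-s_j\le\epsilon'+\lambda_j$. If $\epsilon,\epsilon'\le1/2$, then $s_j\ge\frac12e^{-2\lambda_j}$.

(b) $x_i^{(t+1)}\ge\epsilon(1-g_i/i)^{i-1}$. If $i\ge2$, then $x_i^{(t+1)}\le e^{-g_i/4}$.

(c) $\mathrm{BER}\ge(1-\sqrt S)P_e(W)$, where $S=\sup_t\sum_jjq_js_j^{(t)}$.

*Proof:* Reliabilities multiply at a check node, so
$$s_j=(1-\epsilon')(1-\lambda_j/j)^{j-1}. \tag{3}$$
Since $\lambda_j/j\le\epsilon\le1$, this gives (a).

At a variable node, BSCs of reliabilities $a$ and $b$ combine to reliability $|a\pm b|/(1\pm ab)$ with probability $(1\pm ab)/2$. The result has
$$D=\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\ge(1-a^2)(1-b^2),\qquad 2P_e=1-\max(a,b)\ge(1-a)(1-b),$$
with $D=0$ if $a=b=1$. Hence $D$ is supermultiplicative under $\circledast$, a known fact [6, eq. (1)]. Also, $Z$ is multiplicative under $\circledast$. Since $D(\bar{\mathsf c}_i)=1-g_i/i$, we obtain from (1)
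$$\epsilon(1-g_i/i)^{i-1}\le x_i^{(t+1)}\le(1-g_i/i)^{(i-1)/2},$$
which gives (b).

Finally, the reliability $T$ of the extrinsic channel $\sum_ip_i\bar{\mathsf c}_i^{\circledast i}$ satisfies
$$\mathbf E[T^2]\le\sum_{i\ge1}p_i\big(1-(1-g_i/i)^i\big)\le\sum_{i\ge1}p_ig_i=\sum_jjq_js_j\le S.$$
Thus $\mathbf E[T]\le\sqrt S$, and the inequality for $P_e$ above gives (c). ∎

**Remark:** For the neutral wiring, let $\bar x$ and $\bar s$ be the averages of $x_i$ and $s_j$ over edges. Then (3) and (b) give $\bar s\le e^{-d\bar x}$ and $\bar x^{(t+1)}\ge\epsilon e^{-\alpha d\bar s}$. If $P_e(W)\ge3\ln d/d$ and $d$ is large, induction yields $\bar x\ge\epsilon/2$ and $\bar s\le d^{-3}$ at all times. By (c), $\mathrm{BER}\ge(1-\sqrt\alpha/d)P_e(W)$.

### B. A Scale of Heights

Write $L=\log^{**}d$. For a fixed integer $Q\ge3$, define
$$X_y=\exp(10^yL^2)\quad(0\le y<Q),\qquad X_{y+Q}=e^{X_y}\quad(y\ge0).$$
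We call $y$ a *height*. One exponentiation raises the height by $Q$. For all $y\ge0$,
$$X_{y+1}\ge X_y^{10},\qquad\ln X_{y+Q-1}\le X_y^{1/10}. \tag{4}$$
The first inequality is direct for $y<Q$ and is preserved by exponentiation. The second is direct for $y=0$ and follows from the first for $y\ge1$. Let $H$ be the largest height with $X_H\le d^{1/4}$. Then $H\ge Q$.

**Lemma 2:** Let $h_0,h_1,\ldots$ be integers with $0\le h_0\le Q$ and
$$(\ln X_{h_f})^{1/3}\le h_{f+1}\le2X_{h_f}^2\qquad(f\ge0).$$
Then the sequence is strictly increasing, and the largest $\Gamma$ with $h_\Gamma\le H$ satisfies $\Gamma=(1+o(1))L$.

*Proof:* See the Appendix. ∎

### C. Poisson Tails

**Lemma 3:** Fix $0<\eta<1/10$ with $\alpha\notin[1-3\eta,1)$, and let
$$J=\big[\,d^{-1}e^{-(1-\eta)d},\ d\,e^{-(1-2\eta)d}\,\big].$$
There is a constant $K\ge1$ such that the following hold for large $d$ and all $\sigma\in J$.

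(a) If $p_i\ge\sigma$, then $i\le Kd$. If $p_i\in J$, then $i\ge d/K$. If $q_j\ge\sigma$, then $j\ge d/K$.

(b) $\displaystyle\sum_{i:\,p_i\le\sigma}ip_i\le Kd\sigma,\qquad\sum_{j:\,q_j\le\sigma}jq_j\le Kd\sigma,\qquad\sum_{j:\,q_j\le\sigma}\sqrt{q_j}\le K\sqrt\sigma .$

(c) At most $(\nu(\eta)+o(1))d$ degrees $j$ have $q_j\in J$, where $\nu(\eta)/\eta\to1$ as $\eta\to0$.

*Proof:* See the Appendix. ∎

### D. Proof of Theorem 1

Choose $\eta$ as in Lemma 3 and an integer $Q\ge3$ such that
$$\frac{\nu(\eta)}{\eta}\cdot\frac{Q+2}{Q-1}<\frac1{1-\delta}. \tag{5}$$
Put
$$\Lambda=Le^{(1-\delta)L},\qquad N=\lfloor\eta d/\ln\Lambda\rfloor,\qquad\sigma_n=\Lambda^ne^{-(1-\eta)d},\qquad K_1=2K^2 .$$
By (1), $\epsilon\Lambda\ge L$ and $\epsilon\ge e^{-L}$. The numbers $\sigma_n$ and $K_1\sigma_n$ lie in $J$ for $1\le n\le N+1$.

For $1\le n\le N$, let $t_n$ be the first time at which some $i$ with $p_i\ge\sigma_n$ has $x_i^{(t)}\le d^{-1/2}$. Then $1\le t_1\le\cdots\le t_N\le\infty$. Let $\mathcal L_n=\{j\ge1:q_j\le K_1\sigma_n\}$.

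*Step 1: Before time $t_n$, only the checks in $\mathcal L_n$ matter.* Let $t<t_n$ and $j\notin\mathcal L_n$. By Lemma 3(a), $jq_j\ge2Kd\sigma_n$. By Lemma 3(b), at least half of these stubs lead to degrees with $p_i\ge\sigma_n$, all of which have $x_i>d^{-1/2}$. Thus $\lambda_j\ge\sqrt d/(2K)$ and
$$s_j\le\tau:=\exp\big(1-\sqrt d/(2K)\big).$$
If $t_N=\infty$, it follows that
$$S\le KK_1d\sigma_N+\alpha d\tau\le e^{-2d^{1/3}},$$
and Lemma 1(c) proves the theorem. We assume from now on that $t_N<\infty$ and derive a contradiction.

For $t<t_n$ and $p_i\ge\sigma_n$, the bound just proved and Lemma 1(a) give
$$g_i\le Kd\tau+\sum_{j\in\mathcal L_n}\frac{q_j}{p_i}\cdot\frac{M_{ij}}{q_j}\,e^{1-\lambda_j}. \tag{6}$$

*Step 2: If $p_i\ge\sigma_{n+1}$, then $x_i^{(t)}\ge\epsilon/2$ for all $t\le t_n$.* This holds at $t=0$. Suppose that it holds at some $t<t_n$. With $a=M_{ij}/q_j$, we have $\lambda_j\ge a\epsilon/2$, and hence $ae^{1-\lambda_j}\le2/\epsilon$. The third bound in Lemma 3(b) gives $q(\mathcal L_n)\le KK_1\sigma_n$. By (6),
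$$g_i\le Kd\tau+\frac{2KK_1}{\epsilon\Lambda}\le\frac12 .$$
Lemma 1(b) now gives $x_i^{(t+1)}\ge\epsilon(1-g_i)\ge\epsilon/2$.

For each $n$, choose a degree $i_n$ with $p_{i_n}\ge\sigma_n$ and $x_{i_n}^{(t_n)}\le d^{-1/2}$. By Step 2, $p_{i_n}<\sigma_{n+1}$. The $i_n$ are therefore distinct, and $i_n\ge d/K$ by Lemma 3(a). Put
$$a(n,j)=M_{i_nj}/q_j,\qquad A(n,j)=\sum_{n<n'\le N}a(n',j).$$
Step 2 also shows that
$$\lambda_j^{(t)}\ge a(n,j)\,x_{i_n}^{(t)}+\frac\epsilon2A(n,j)\qquad(t<t_n). \tag{7}$$

Call a pair $(n,j)$ *useful* if $j\in\mathcal L_n$, $\ X_Q\le a(n,j)<X_H$, and
$$\sqrt{q_j/\sigma_n}\;a(n,j)\,e^{-\epsilon A(n,j)/2}\ge1. \tag{8}$$
Its height is the $y$ for which $X_y\le a(n,j)<X_{y+1}$.

*Step 3: For each $n$, any $Q+2$ consecutive integers in $[Q,H)$ contain the height of a useful pair $(n,j)$.* Write these integers as $y-1,\ldots,y+Q$, and let $X=X_{y+Q}$. Since $d^{-1/2}\le1/X<\epsilon$, there is a time $t<t_n$ with
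$$x_{i_n}^{(t)}>1/X\ge x_{i_n}^{(t+1)}.$$
At this time $g_{i_n}\ge\frac14\ln X$. Indeed, otherwise $g_{i_n}\le i_n/2$, and Lemma 1(b) would give
$$x_{i_n}^{(t+1)}\ge\epsilon e^{-2g_{i_n}}\ge\epsilon X^{-1/2}>1/X.$$

Define
$$\phi_j=\sqrt{q_j/\sigma_n}\;a(n,j)\exp\Big(-\frac{a(n,j)}X-\frac\epsilon2A(n,j)\Big).$$
From (6), (7) and Lemma 3(b),
$$\tfrac14\ln X\le o(1)+e\sum_{j\in\mathcal L_n}\sqrt{q_j/\sigma_n}\,\phi_j\le o(1)+eK\sqrt{K_1}\sup_{j\in\mathcal L_n}\phi_j .$$
Since $\ln X=X_y$, some $j\in\mathcal L_n$ has $\phi_j\ge X_y^{1/2}$. This $j$ satisfies (8). With $a=a(n,j)$, it also satisfies $\sqrt{K_1}\,ae^{-a/X}\ge X_y^{1/2}$. By (4), this forces
$$X_{y-1}\le a<X^2<X_{y+Q+1},$$
as required.

*Step 4: The reuse of a check degree is limited.* Let $(n,j)$ be useful, with height $y$. By (8) and (4),
$$A(n,j)\le\frac2\epsilon\big(\ln\sqrt{K_1}+X_{y+1-Q}\big)<X_{y+2-Q}.$$
Hence every useful pair $(n',j)$ with $n'>n$ has height at most $y-(Q-1)$. In particular, for fixed $j$, the heights decrease with $n$ and are at least $Q-1$ apart.

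Inequality (8) also gives $\sigma_n\le q_jX_{y+1}^2$. If $(n',j)$ is useful and $n'<n$, then $q_j\le K_1\sigma_{n'}$. So $\Lambda^{n-n'}\le K_1X_{y+1}^2$, which implies $n-n'\le X_{y+1}$. Thus at most $X_{y+1}$ useful pairs with this $j$ have height above $y$.

Finally, $\sigma_n/\sqrt d\le q_j\le K_1\sigma_n$, so $q_j\in J$.

*Step 5: Double counting.* Let $h_0=Q$ and $h_{f+1}=\lceil X_{h_f}^2\rceil$, and take $\Gamma$ from Lemma 2. The blocks $B_f=[h_f,h_{f+1})$ with $0\le f<\Gamma$ lie in $[Q,H)$, and $|B_f|\ge X_{h_f}^2/2$. Give weight $1/|B_f|$ to each useful pair with height in such a block $B_f$. Give weight zero to all other pairs.

By Step 3, the pairs with a given $n$ have total weight at least $\Gamma\big(\frac1{Q+2}-o(1)\big)$.

Now fix a degree $j$ that has a pair of positive weight, and let $B_f$ be the lowest block containing the height of such a pair. By Step 4, its pairs in $B_f$ have total weight at most $\frac1{Q-1}+\frac1{|B_f|}$. It has at most $X_{h_{f+1}}$ pairs in higher blocks, each of weight at most $2/X_{h_{f+1}}^2$. So the total weight of $j$ is at most $\frac1{Q-1}+o(1)$.

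Every such $j$ has $q_j\in J$. Lemma 3(c) therefore yields
$$\frac{N\Gamma}{Q+2}\le(1+o(1))\frac{\nu(\eta)\,d}{Q-1}.$$
By Lemma 2, $N\Gamma=(1+o(1))\eta d/(1-\delta)$. This contradicts (5), and Theorem 1 follows. ∎

## V. A Wiring That Attains the Threshold

Choose $Q\ge3$ with $\frac{Q+1}{Q-1}<1+\frac\delta2$, and define $X_y$ and $H$ as in Section IV-B. In this section,
$$F=\lceil(1+\delta/2)L\rceil,\qquad\Lambda=e^F,\qquad N=\lfloor d/F\rfloor-1,\qquad\sigma_n=\Lambda^{n-N}.$$
Then $F\le2L$ and $e^{-d}\le\sigma_0\le\Lambda^2e^{-d}$. For the channels in Theorem 2, (1) gives $\epsilon,\epsilon'\le4e^{-(1+\delta)L}$.

### A. Grouping the Degrees

**Lemma 4:** For large $d$, there are disjoint sets of check degrees $C_u\subset[d,ed]$, indexed by the integers $4\le u\le d$, such that
$$\alpha e^{-u}\le q(C_u)\le4\alpha e^{-u}.$$

*Proof:* Scan the degrees downward from $\lfloor ed\rfloor$. For $u=\lfloor d\rfloor,\ldots,4$, let $C_u$ be the shortest next run of mass at least $\alpha e^{-u}$. Each move multiplies the mass of a degree by $q_{j-1}/q_j=j/d\le e$.

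We claim that the first degree of $C_u$ has mass below $\alpha e^{1-u}$. For the first run, this follows from Stirling's formula, which gives $q_{\lfloor ed\rfloor}=O(e^{-d}/\sqrt d)$. Suppose that the claim holds for $C_u$. The last degree of $C_u$ either is its first degree or follows a degree of mass below $\alpha e^{-u}$. In both cases it has mass below $\alpha e^{1-u}$. This proves the claim for $C_{u-1}$, and it gives $q(C_u)\le(1+e)\alpha e^{-u}$.

The total mass used is below $\alpha/8$, whereas $q([d,ed])\to\alpha/2$. So the scan stays in $[d,ed]$. ∎

For $1\le n\le N$, the *bundles of step $n$* are the $F$ sets $C_u$ with
$$(N+1-n)F\le u<(N+2-n)F.$$
Each has mass at least $\alpha\sigma_{n-2}$. The one with the smallest $u$, called the *leading* bundle, has mass at least $\alpha\sigma_{n-1}$. The checks of degree one and the bundles of steps $1,\ldots,n$ together have at most
$$\alpha de^{-d}+ed\cdot\frac{4e}{e-1}\alpha\sigma_{n-1}\le19\alpha d\sigma_{n-1} \tag{9}$$
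stubs.

For $0\le n<N$, let $U_n$ be the smallest set of the form $\{i\ge i_0\}$ with $p(U_n)\ge20\sigma_n$. Since $e^{-d}\le\sigma_n\le1/\Lambda$, we have $\alpha d<i_0=O(d)$. So $U_n$ has at least $20\alpha d\sigma_n$ stubs. Also $p_{i_0}=O(p_{i_0+1})$, and minimality gives
$$p(U_n)=O(\sigma_n). \tag{10}$$

Let $U_N=\{i\ge\theta d\}$, where the constant $0<\theta<\alpha$ is so small that
$$\omega:=\sum_{i<\theta d}ip_i\le e^{-(1-\delta/2)\alpha d}. \tag{11}$$
Such a $\theta$ exists by the Chernoff bound. Then (10) also holds for $n=N$. Put $V_n=U_n\setminus U_{n-1}$. The degrees in $V_n$ will be decoded at step $n$.

### B. The Schedule

Let $h_0=0$. Let $h_{f+1}$ be the largest integer that is at most $\frac14\sqrt{\ln X_{h_f}}$ and is congruent to $f$ modulo $Q-1$. Lemma 2 applies and gives $\Gamma=(1+o(1))L$. Put $n_0=h_{\Gamma+1}$, so that $H<n_0\le\sqrt{\ln d}$. Since $L\le\sqrt{\ln X_{h_f}}$, we have
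$$\Lambda^{h_{f+1}+2}\le X_{h_f}. \tag{12}$$

A *point* is a pair of integers $(n,y)$ with $0\le y<h_{\Gamma+1}$ and
$$y+(Q+1)n\equiv0\pmod{Q-1}.$$
Two points belong to the same *chain* if they have the same value of $y+(Q+1)n$ and their heights lie in the same block $[h_f,h_{f+1})$. For fixed $n$, the heights of the points are spaced by $Q-1$. Along a chain, the height drops by $Q+1$ when $n$ increases by one.

A chain *starts* at the least $n$ among its points. If it lies in block $f$, its height there is $h_{f+1}-l$ for some $1\le l\le Q+1$. Given $n$ and $l$, the congruence determines $f$ modulo $Q-1$. The number of chains that start at a given $n$ is therefore at most
$$(Q+1)\Big\lceil\frac{\Gamma+1}{Q-1}\Big\rceil\le F-1 .$$
For $1\le n\le N$, assign to each chain that starts at $n$ its own non-leading bundle of step $n$.

### C. The Wiring

To *link* a set $V$ of variable degrees to a set $C$ of check degrees with intensity $b$ means to add $bp_iq_j/q(C)$ to $M_{ij}$ for all $i\in V$ and $j\in C$. On average, this uses $b$ stubs per variable node and $a=bp(V)/q(C)$ stubs per check node. The link contributes at least $b\min_{j\in C}s_j$ to each gain in $V$. It contributes at most $a\sup_{i\in V}x_i$ to each load in $C$.

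Start from the zero array and add edges as follows.

1. **Seed.** Link $U_{n_0}$ to the checks of degree one with intensity $\sqrt d$. By (10), $a=O(\Lambda^{n_0+2}/\sqrt d)\le1$.

2. **First links.** For $n_0<n\le N$, link $V_n$ to the leading bundle of step $n$ with intensity $L^3$. Here $a=O(L^3\Lambda)$, so $a\epsilon\le1$.

3. **Chain links.** For every point $(n,y)$ with $n_0<n\le N$ and $y\le H$, link $V_n$ to the bundle of its chain with intensity $X_y$. If $y$ lies in block $f$, the chain starts at some $n'$ with $0\le n-n'<h_{f+1}\le n_0$. Thus $1\le n'\le N$, and the bundle exists. By (10) and (12),
$$a\le X_y\cdot O(\sigma_n/\sigma_{n'-2})\le X_y\Lambda^{h_{f+1}+2}\le X_y^2. \tag{13}$$

4. **Filling.** For $n=1,\ldots,N$ in turn, attach all remaining stubs of the bundles of step $n$ to unused stubs of $U_{n-1}$, in any manner.

We check that enough stubs are available. By (4) and $X_H\le d^{1/4}$, the links use $O(\sqrt d)$ stubs per node in $U_N$ and per node in a bundle. All these nodes have degree $\Omega(d)$. During the filling of step $n$, every used stub of $U_{n-1}$ is attached to a check of degree one or to a bundle of step at most $n$. By (9), those checks have fewer stubs in total than $U_{n-1}$ has. So the filling can be completed.

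Call the resulting partial array $M'$. By (9), its total mass satisfies $|M'|\le19\alpha d/\Lambda$. Let $\mu_i$ and $\mu'_j$ be the fractions of stubs that it uses at variable degree $i$ and check degree $j$. Add the array
$$M''_{ij}=M^0_{ij}(1-\mu_i)(1-\mu'_j).$$
This fits into the unused stubs and has mass at least $\alpha d-2|M'|$. Match the stubs still unused in any manner to obtain a wiring $M$. Both $M$ and $M^0$ dominate $M''$ entrywise, so
$$\frac1{2\alpha d}\sum_{i,j}|M_{ij}-M^0_{ij}|\le\frac{2|M'|}{\alpha d}\le\frac{38}\Lambda\le e^{-L}.$$
This is property 1 of Theorem 2. The bundles of steps $1,\ldots,N$ receive no edges beyond those in $M'$.

### D. Proof of Theorem 2

It remains to prove property 2. Let $x_i,s_j,\lambda_j,g_i$ now denote the limits as $t\to\infty$. Parts (a) and (b) of Lemma 1 hold for these limits by dominated convergence. We show by induction on $n=n_0,\ldots,N$ that
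$$x_i\le d^{-5}\qquad\text{for all }i\in U_n. \tag{14}$$
For $n=n_0$, the seed gives $g_i\ge\sqrt d\,(1-\epsilon')$, and Lemma 1(b) gives (14).

Suppose that (14) holds for $n-1$. In any bundle of step at most $n$, the edges to $U_{n-1}$ contribute at most $ed\cdot d^{-5}\le1$ to the load. This accounts for all filling edges of the bundle and all its links to sets $V_{n'}$ with $n'<n$.

The leading bundle of step $n$ therefore has loads at most $2$. By Lemma 1, every $i\in V_n$ has $g_i\ge L^3e^{-4}/2$ and
$$x_i\le\exp(-L^3e^{-4}/8)\le X_{Q-1}^{-2}. \tag{15}$$

Next, let $(n,y)$ be a point with $y\le H$, and suppose that $x_i\le X_y^{-2}$ on $V_n$. Consider the bundle of its chain. By (13), the link to $V_n$ contributes at most $1$ to each load. The later points of the chain have distinct heights, all at most $y-Q-1$. If there are any, then by (13) and (4) their links contribute at most
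$$2X_{y-Q-1}^2\le\tfrac18X_{y-Q}=\tfrac18\ln X_y .$$
So all loads in this bundle are at most $2+\frac18\ln X_y$. By Lemma 1 and (4), every $i\in V_n$ satisfies
$$g_i\ge\tfrac12e^{-4}X_y^{3/4}\ge80X_y^{1/10},\qquad x_i\le\exp\big(-20X_y^{1/10}\big)\le X_{y+Q-1}^{-20}. \tag{16}$$

The lowest point with first coordinate $n$ has height at most $Q-2$. By (15), we can apply (16) there, and then successively at each higher point of height at most $H$. The last such point has $y+Q-1\ge H+1$. Hence $x_i\le X_{H+1}^{-20}<d^{-5}$ on $V_n$, which completes the induction.

We now bound the BER. Call a check degree $j$ *bad* if $j>d^2$ or $\sum_{i<\theta d}M_{ij}>q_j/d$. By (11), the number of stubs at bad degrees is at most
$$\sum_{j>d^2}jq_j+d^3\omega\le2d^3e^{-(1-\delta/2)\alpha d}.$$
Every other degree has $\lambda_j\le2/d$, by (14) with $n=N$. By Lemma 1(a) and (1), its limiting Bhattacharyya parameter is at most $\zeta=\sqrt{\epsilon'+2/d}=o(1)$.

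Let $\beta_i$ be the fraction of stubs at variable degree $i$ that lead to bad degrees, with $\beta_0=0$. The function $z\mapsto z^i$ is $i$-Lipschitz on $[0,1]$, and $P_e\le Z$. Therefore
$$\begin{aligned}
\mathrm{BER}&\le\sum_ip_i\big((1-\beta_i)\zeta+\beta_i\big)^i\le\sum_ip_i\zeta^i+\sum_iip_i\beta_i\\
&\le e^{-(1-\zeta)\alpha d}+2d^3e^{-(1-\delta/2)\alpha d}\le e^{-(1-\delta)\alpha d}.
\end{aligned}$$
The wiring does not depend on $W$ or $W'$, so Theorem 2 is proved. ∎

### E. Proofs of the Corollaries

*Proof of Corollary 1:* Fix $\delta$ and put $\ell=\ln(1/P_e(W))$. Let $d_0$ be the least integer such that Theorem 1 applies for all $d\ge d_0$ and $(1-\delta)\log^{**}d_0\ge\ell$. Using Theorem 1 for $d\ge d_0$ and (2) for $d<d_0$, we get
$$\mathrm{BER}^*(W)\ge\tfrac12e^{-\alpha d_0-\ell}>0.$$
For large $\ell$, this implies $\log^*(1/\mathrm{BER}^*)\le d_0-1$. By the minimality of $d_0$,
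$$\log^{**}(1/\mathrm{BER}^*)\le1+\log^{**}(d_0-1)\le1+\frac{\ell}{1-\delta}.$$

Conversely, let $d_1$ be the largest integer with $(1+\delta)\log^{**}d_1\le\ell$. For large $\ell$, Theorem 2 gives $1/\mathrm{BER}^*\ge e^{(1-\delta)\alpha d_1}\ge d_1+1$. Hence $\log^{**}(1/\mathrm{BER}^*)>\ell/(1+\delta)$. Since $\delta$ is arbitrary, the limit follows. ∎

*Proof of Corollary 2:* Each end degree of a random edge is one plus a Poisson variable. After standardization, both have bounded fourth moments and converge to the standard normal law. The wirings that match stubs in the same order of degree and in the opposite order therefore have coefficients tending to $1$ and $-1$. The coefficient is affine in the wiring, so a suitable mixture $M^0$ of the two has $r(M^0)\to r$. Apply Theorem 2 to $M^0$. Property 1, the fourth moment bounds and the Cauchy–Schwarz inequality give $|r(M)-r(M^0)|=O(e^{-L/2})$. ∎

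## VI. Conclusions

We have determined, to first order in the exponent, the best BP threshold that degree correlation can give to unshortened BGM and BPC ensembles of large mean degree. Correlation raises the tolerable error probability from $O(\ln d/d)$ to $\exp(-(1+o(1))\log^{**}d)$, but it cannot keep this probability bounded away from zero. The obstruction is the scarcity of distinct check degrees in the Poisson tails.

The function $\log^{**}$ grows extremely slowly, so the theorems give no numerical prediction for the mean degree of about ten simulated in [1]. The construction uses degrees of frequency near $e^{-d}$ and thus needs lengths at least exponential in $d$. The converse does not cover shortened codes, outer codes, or ensembles that distinguish nodes of equal degree, as spatial coupling does. Finding the best wiring for moderate $d$ and finite length remains open.

## Appendix

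### A. Proof of Lemma 2

By (4), $\ln X_y\ge10^yL^2$, so $h_{f+1}>h_f$. Since $\log^*X_y=\lfloor y/Q\rfloor+\log^*X_{y\bmod Q}$, we have
$$y/Q\le\log^*X_y\le y+L.$$
We also use the identity $\log^{**}x=1+\log^{**}(\log^*x)$, valid for $x>1$.

Let $v_f=\ln\ln X_{h_f}$, which is at least $2\ln L$. Then
$$\log^*v_{f+1}\ge h_{f+1}/Q-2\ge e^{v_f/3}/Q-2\ge v_f .$$
Hence $\log^{**}v_{f+1}\ge1+\log^{**}v_f$, and $\Gamma\le\log^{**}v_\Gamma\le L$.

Let $u_f=\exp(X_{h_f})$. Then
$$\log^*u_{f+1}\le1+L+2X_{h_f}^2\le u_f .$$
Hence $\log^{**}u_{f+1}\le1+\log^{**}u_f$. Since $u_{\Gamma+1}>\exp(d^{1/4})>d$, we obtain $L\le\Gamma+1+\log^{**}u_0$. Finally, $u_0\le\exp\exp\exp(L^2)$, so $\log^{**}u_0=o(L)$. ∎

### B. Proof of Lemma 3

Let $I(z)=z\ln z-z+1$. This function decreases from $I(0)=1$ to $I(1)=0$ and then increases to infinity, with $I(e)=1$. Stirling's formula gives
$$p_i\le e^{-\alpha d\,I(i/(\alpha d))},\qquad q_j\le\alpha e^{-d\,I(j/d)}.$$
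Both bounds are tight up to a factor $d^{O(1)}$ for degrees $O(d)$.

If $p_i\ge\sigma$, then $I(i/(\alpha d))$ is bounded, so $i=O(d)$. If $q_j\ge\sigma$, then $I(j/d)\le1-\eta+o(1)$, so $j/d$ is bounded above and bounded away from zero. If $p_i\in J$, then $\alpha I(i/(\alpha d))$ lies within $o(1)$ of $[1-2\eta,1-\eta]$. The value $\alpha I(0)=\alpha$ is at positive distance from this interval, so $i/d$ is bounded away from zero. This proves (a).

By unimodality, the degrees of mass at most $\sigma$ form an upper tail and a possibly empty lower tail. The upper tail begins at a degree $O(d)$. On both tails, the ratio of the degree to the mean degree is bounded away from $1$. Since $p_{i+1}/p_i=\alpha d/(i+1)$ and $q_{j+1}/q_j=d/(j+1)$, the masses decrease outward at least geometrically, with a fixed ratio below one. Summing these series proves (b).

If $q_j\in J$, then $I(j/d)$ lies within $o(1)$ of $[1-2\eta,1-\eta]$. The count in (c) therefore holds with $\nu(\eta)$ equal to the length of the set
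$$\{z\ge0:1-2\eta\le I(z)\le1-\eta\}.$$
This set consists of two intervals. As $\eta\to0$, one approaches $z=e$, where $I'(e)=1$, so its length divided by $\eta$ tends to $1$. The other approaches $z=0$, where $I'(z)\to-\infty$, so its length divided by $\eta$ tends to $0$. ∎
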